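# The Cost of Recalling a Token with Shallow Transformers in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arda, Cayci and Eryilmaz (2026) prove a training bound for shallow Transformers that is independent of the sequence length $T$, provided the target has bounded norm. We determine this norm for the simplest long-term dependency, which is returning the value at a prescribed position. Under the best possible encoding of values and positions in dimension $d$, the norm is $(T\sqrt{k!})^{1+o(1)}$, where $k$ is the least integer with $\binom{d+k}{k}\ge T$. In the kernel regime, their algorithm needs the fourth power of this quantity in steps, and that many suffice. The cost is $\exp(\Theta(T^{1/d}\log T))$ in fixed dimension and is still superpolynomial for $d=\Theta(\log T)$. It is polynomial exactly when $d\ge(\log T)^{1+\Omega(1)}$.

## 1 INTRODUCTION

Attention gives a model direct access to distant tokens, and this is the usual explanation for its advantage over recurrence. Arda et al. (2026) support this explanation with an optimization result. For targets in a class $\mathcal F_{\bar\nu}$ defined by the neural tangent kernel (NTK), their bound for projected gradient descent does not involve $T$. The corresponding bound for recurrent networks can be exponential in $T$ (Cayci and Eryilmaz, 2024).

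The guarantee does depend on the norm budget $\bar\nu$, and Arda et al. leave open how well the class approximates other targets. We settle this question for *recall*: given $z_1,\dots,z_T$, return $z_\ell$. Up to scale, this is the optimal predictor in their autoregressive experiment. The answer is governed by

$$
k=k(T,d):=\min\Big\{n:\binom{d+n}{n}\ge T\Big\},\qquad R=R(T,d):=T\sqrt{k!}.
$$

Our contributions are the following.

- **A lower bound for every encoding.** Whichever continuous encoding of values and positions is used, some position requires norm $R^{1-o(1)}$.
- **Matching constructions.** In every dimension, an explicit encoding recalls all positions with norm $R^{1+o(1)}$.
- **Tight training time.** With the step size of Arda et al., the finite-width network needs $R^{4-o(1)}$ steps throughout the kernel regime. For $d\le T$, $R^{4+o(1)}$ steps suffice.
- **Typical inputs.** For $d\ge(\log T)^{2/3}$, the sharp lower bound holds on uniformly random signs and at almost every position.

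**Technical challenges and ideas.** (i) The tangent features see token moments of degree above $n$ only at scale $C^n/\sqrt{n!}$, and the Borsuk–Ulam theorem gives inputs with equal low-degree moments but opposite labels. (ii) That argument misses the factor $T$. We recover it by showing that the correlations between the features and individual values have approximately low rank. (iii) In small dimension, an optimal encoding cannot spare a coordinate for the value, so the softmax denominator depends on the data. We build a decoder from large attention weights and simulate it with Gaussian weights after clearing the denominator to high order.

The supplementary material contains all proofs.

## 2 RELATED WORK

**Kernel limits of attention.** Fu et al. (2023) give length-independent guarantees for random-feature ReLU attention on averages over tokens. Lavie et al. (2024) use permutation symmetry to bound the kernel eigenvalues of non-symmetric linear targets by $O(1/T)$. Hahn (2020) shows that one token has influence $O(1/T)$ under bounded soft attention, which corresponds to a linear lower bound on the norm. These obstructions to recall are polynomial in $T$ and do not detect the role of $d$.

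**Representing recall.** With large attention weights, one head in constant dimension can select any position (Edelman et al., 2022; Kozachinskiy et al., 2026). Our lower bounds therefore concern training near initialization.

**The polynomial method.** Truncating the exponential is a standard way to compress attention (Alman and Song, 2023). The closest technical precedent is Chen et al. (2026). They balance the number of low-degree moments against a factorial tail, and use Hermite expansions, to bound the space complexity of streaming attention. We use a similar balance for a different quantity, and must handle every encoding and every dimension.

We also borrow four classical tools: Borsuk–Ulam arguments for nonlinear widths (DeVore et al., 1989), the pigeonhole argument from the Prouhet–Tarry–Escott problem, the level-one inequality (Talagrand, 1996), and cumulant expansions (Barbour, 1986).

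**Comparison to Arda et al. (2026).** We use their model, function class and algorithms, and adapt their Lyapunov argument. Our results are consistent with their theorem. They show that no refinement of the analysis in the kernel regime can extend its independence of $T$ to recall.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\|\cdot\|_p$ for the $L^p$ norm over Gaussian parameters. Constants $C$ may change between lines and depend only on their subscripts. Unless $d$ is declared fixed, $o(1)$ refers to $T\to\infty$, uniformly in $d$ and in the encoding.

## 3 PROBLEM SETUP

### 3.1 Data

An *encoding* is a family of continuous maps $x_t:[-1,1]\to\mathbb B$, $t\in[T]$. It turns $z\in[-1,1]^T$ into the token sequence $X(z)=(x_1(z_1),\dots,x_T(z_T))$. This covers additive and concatenated positional encodings.

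An encoding is *shift-equivariant* if $x_{t+1}=Ox_t$ for an orthogonal matrix $O$. Concatenated sinusoids with arbitrary frequencies are an example.

A dataset $\mathcal D$ is a finite list of vectors $z$, and $\widehat{\mathbb E}$ denotes the average over it. The loss at position $\ell$ is $\widehat{\mathbb E}(f(X(z))-z_\ell)^2$. The *sign dataset* is $\{\pm1\}^T$.

### 3.2 Transformer Architecture

Fix a unit query $q$ and let $\sigma=\tanh$. The lower bounds use only that $\sigma$ and each of its derivatives are bounded. For $\theta=(u,w)\in\mathbb R^{2d}$, define

$$
a(X;w)=\frac{\sum_tX_te^{w\cdot X_t}}{\sum_te^{w\cdot X_t}},\qquad h(X;\theta)=\sigma(u\cdot a(X;w)),
$$

$$
f(X;\varphi)=\frac1{\sqrt m}\sum_{i=1}^mc_i\,h(X;u_i,W_iq).
$$

At the initialization $\varphi^{(0)}$, the entries of $u_i$ and $W_i$ are standard Gaussian and $c_i$ is a random sign. Heads come in identical pairs with opposite $c_i$, so $f(\cdot;\varphi^{(0)})=0$. Each head has $\theta\sim\mathcal N(0,I_{2d})$.

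The tangent feature is $\Phi(X)=(h,\nabla_uh,\nabla_wh)$. For a fixed query, the class $\mathcal F_{\bar\nu}$ of Arda et al. consists of the functions $\mathbb E\langle v(\theta),\Phi(X)\rangle$, where the three blocks of the *transportation mapping* $v$ are uniformly bounded by $\bar\nu=(\bar\nu_c,\bar\nu_u,\bar\nu_w)$. We study

$$
\nu_\varepsilon(T,d):=\inf_{\text{encodings}}\ \max_{\ell\in[T]}\ \inf\Big\{|\bar\nu|:\ \exists f\in\mathcal F_{\bar\nu},\ \sup_z|f(X(z))-z_\ell|\le\varepsilon\Big\}.
$$

Thus the encoding is chosen before the relevant position is known.

### 3.3 Algorithms for Empirical Risk Minimization

ProjGD and ProjSGD take full-batch and single-sample gradient steps of size $\eta$. After each step they project onto the set $\Omega_\rho$, in which each $c_i,u_i,W_i$ is within $\rho_c/\sqrt m,\ \rho_u/\sqrt m,\ \rho_w/\sqrt m$ of its initial value. Arda et al. take $\eta=\tau^{-1/2}$ for $\tau$ steps.

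Let $f_{\rm lin}$ be the linearization of $f$ at $\varphi^{(0)}$, and let $\sigma_j=\sup|\sigma^{(j)}|$. For fixed $\delta\in(0,1/2)$, put

$$
B_U=\sqrt d+\sqrt{2\log(m/2\delta)}+\rho_u/\sqrt m,
$$

$$
L_1=\sigma_1\sqrt{1+B_U^2},\qquad L_2=\sigma_2(1+B_U^2)+8L_1.
$$

We use two results of Arda et al. (their Lemmas 2, 3 and 5, and the proof of their Theorem 1). Each holds with probability at least $1-\delta$.

**(A)** On $\Omega_\rho$, every head is $L_1$-Lipschitz and $L_2$-smooth. Moreover, $|\nabla_\varphi f|\le G:=\sigma_0+(1+\rho_c/\sqrt m)L_1$, and

$$
|f-f_{\rm lin}|\le B_{\rm lin}:=m^{-1/2}\Big(L_1\rho_c\sqrt{\rho_u^2+\rho_w^2}+L_2(\rho_u^2+\rho_w^2)\Big).
$$

**(B)** If $\tilde f\in\mathcal F_{\bar\nu}$ and $\rho\ge\bar\nu$, then some $\tilde\varphi\in\Omega_\rho$ satisfies, on $\mathcal D$,

$$
|f_{\rm lin}(\cdot;\tilde\varphi)-\tilde f|\le B_{\rm app}:=C|\bar\nu|\sqrt{\log(2|\mathcal D|/\delta)/m}.
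$$

We say that $(m,\rho,\eta)$ is in the *kernel regime* if $B_{\rm lin}\le1/5$ and $\eta G^2\le1/2$. When some label is $\pm1$, the explicit loss bound of Arda et al. is at least $B_{\rm lin}+\eta G^2$. The regime therefore includes every setting in which that bound is at most $1/5$.

## 4 OVERVIEW OF MAIN RESULTS

**(Informal) Theorem.** *With the best encoding, recall requires norm $R^{1+o(1)}$. In the kernel regime, it takes $R^{4+o(1)}$ steps of ProjGD with $\eta=\tau^{-1/2}$.*

Stirling's formula gives the following values.

| Dimension $d$ | Degree $k$ | Optimal norm |
|---|---|---|
| fixed | $\sim(d!\,T)^{1/d}$ | $\exp\big((\tfrac1{2d}+o(1))(d!\,T)^{1/d}\log T\big)$ |
| $\Theta(\log T)$ | $\Theta(\log T)$ | $T^{\Theta(\log\log T)}$ |
| $(\log T)^a$, $a>1$ | $\sim\frac{\log T}{(a-1)\log\log T}$ | $T^{1+\frac1{2(a-1)}+o(1)}$ |
| $(\log T)^{\omega(1)}$ | $o\big(\frac{\log T}{\log\log T}\big)$ | $T^{1+o(1)}$ |

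Two consequences stand out.

- **Logarithmic dimension is not enough.** It allows nearly orthogonal position vectors, yet the cost is superpolynomial.
- **Width does not help.** The lower bound on the number of steps does not decrease with $m$.

## 5 TRANSFORMER NTK ANALYSIS OF RECALL

### 5.1 Hard Datasets

A dataset is hard if some test function correlates with the label but barely correlates with the features.

**Definition 1.** A dataset is *$\lambda$-hard at $\ell$* if some function $\psi$ on it satisfies

$$
\widehat{\mathbb E}\psi^2\le1,\qquad \widehat{\mathbb E}[\psi z_\ell]\ge0.9,\qquad \big\|\widehat{\mathbb E}[\psi\,\Phi(X(z))]\big\|_2\le\lambda .
$$

Any $f$ with loss at most $1/4$ then has $\widehat{\mathbb E}[\psi f]\ge0.4$. If $f\in\mathcal F_{\bar\nu}$, Cauchy–Schwarz gives

$$
|\bar\nu|\ge\|v\|_2\ge0.4/\lambda. \tag{1}
$$

The same bound therefore holds for the RKHS norm.

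Call $X$ and $X'$ *$n$-close* if $\big|\frac1T\sum_t(X_t^{\otimes j}-X_t'^{\otimes j})\big|\le e^{-d}/n!$ for all $j\le n$.

**Lemma 1 (Moments control features).** *If $n\ge1$ and $X,X'$ are $n$-close, then $\|\Phi(X)-\Phi(X')\|_2\le\lambda_n:=C^n/\sqrt{n!}$.*

**Lemma 2 (Collisions).** *Let $n\ge1$, $N=\binom{d+n}n$ and $Q=N(d+2+n\log(dn))$. The following hold for every encoding.*

*(a) All but at most $N-1$ positions have a $\lambda_n$-hard dataset of two samples.*

*(b) The sign dataset is $\lambda_n$-hard at all but at most $20Q$ positions.*

*(c) If the encoding is shift-equivariant and $Q<\lfloor T/2\rfloor\log2$, then every position has a $\lambda_n$-hard dataset of two sign vectors.*

The next lemma gains the factor $T$.

**Lemma 3 (Low-rank correlations).** *Let $J\ge2$ and $n\ge0$ be integers. For every encoding, the sign dataset is $\lambda$-hard with*

$$
\lambda=\Big(\frac{C_J^{n+1}}{T\sqrt{n!}}+\frac{C_J}{T^J}\Big)\log T
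$$

*at all but at most $10\binom{2d+n}n+T/\log^2T$ positions.*

### 5.2 Transportation Mappings

Our constructions set some Gaussian parameters to exact values. The next lemma shows that this is cheap to imitate.

**Lemma 4 (Freezing coordinates).** *Let $\theta^\circ=(u^\circ,w^\circ)$ be $\theta$ with $r\ge1$ coordinates replaced by constants in $[-4,4]$. Let $g(\theta^\circ)\in\mathbb R^d$ vanish when $|u^\circ|>4\sqrt d$, and suppose $\|g\|_p\le A$ with $p,A\ge2$. For $\varepsilon\in(0,1)$, put $M=(2A^p/\varepsilon)^{1/(p-1)}$.*

*Then $X\mapsto\mathbb E[g\cdot\nabla_uh(X;\theta^\circ)]$ is uniformly within $\varepsilon$ of a member of $\mathcal F_{\bar\nu}$ with*

$$|\bar\nu|\le M\,(Cd\log(M/\varepsilon))^{Cr}.$$

**Lemma 5 (Concatenated encoding).** *If $d\ge3$, $n\ge1$ and $\binom{d-2+n}n\ge T$, then for every $\vartheta>0$,*

$$\nu_\varepsilon(T,d)\le d^{C}\,C_{\vartheta,\varepsilon}^{\,n}\,(T\sqrt{n!})^{1+\vartheta}.$$

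Losing two dimensions changes the exponent when $d$ is small, so that case needs a different construction.

**Lemma 6 (Additive encoding).** *For fixed $\varepsilon$ and $d\le(\log T)^{2/3}$, we have $\nu_\varepsilon(T,d)\le R^{1+o(1)}$.*

### 5.3 Main Results

**Theorem 1 (Norm of recall).** *For every fixed $\varepsilon\in(0,1/2]$, uniformly in $d\ge1$,*

$$\nu_\varepsilon(T,d)=\big(T\sqrt{k!}\big)^{1+o(1)}.$$

*Moreover, the following hold for every encoding.*

*(a) Some position has an $R^{-1+o(1)}$-hard dataset of at most $2^T$ samples.*

*(b) If $d\ge(\log T)^{2/3}$, the sign dataset is $R^{-1+o(1)}$-hard at all but $o(T)$ positions.*

*(c) For fixed $d$ and large $T$, the sign dataset is $\exp(-T^{1/(d+1)}/C_d)$-hard at all but $o(T)$ positions. If the encoding is shift-equivariant, every position has a dataset of two sign vectors that is equally hard.*

**Theorem 2 (Training time).**

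*(a) Consider a $\lambda$-hard dataset and any $(m,\rho,\eta)$ in the kernel regime. With probability at least $1-2\delta$, reaching loss $1/4$ within $\tau$ steps of ProjGD or ProjSGD requires*

$$|\rho|\ge\frac{\sqrt\delta}{5\lambda}\qquad\text{and}\qquad \eta\tau\ge\frac{\delta}{150\lambda^2}.$$

*This also holds for averaged iterates. In particular, for $\eta=\tau^{-1/2}$, every encoding has a recall task that needs $\tau\ge R^{4-o(1)}$.*

*(b) Fix $\varepsilon\in(0,1/2]$, and let $d\le T$ with $T$ large. There are an encoding and parameters in the kernel regime, with $\eta=\tau^{-1/2}$, $\tau=R^{4+o(1)}$ and $m=d^2R^{4+o(1)}$, such that the following holds. For each position and each dataset of at most $2^T$ samples, ProjGD reaches loss $5\varepsilon^2$ with probability at least $1-2\delta$.*

**Remark 1.** Large weights avoid the obstruction. Following the constructions cited in Section 2, take $x_t(z)=(z,\cos\frac{2\pi t}T,\sin\frac{2\pi t}T)/\sqrt2$. One head with $|w|=O(T^2\log T)$ then recalls any position to any fixed accuracy. In the same dimension, the kernel regime needs norm $\exp(\Theta(T^{1/3}\log T))$ even with the best encoding.

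**Remark 2.** Lemma 1 holds, with the same proof, for any common query of norm at most one. For $\ell<T$, the two samples in Lemma 2(c) share their last token. The last claim of Theorem 1(c) thus covers last-token queries with sinusoidal channels at these positions. This is the design of the autoregressive experiment of Arda et al. That experiment is run without projection at width 64, so our bounds make no prediction about its outcome.

## 6 CONCLUSION

In the kernel regime, the dependence of a shallow Transformer on the sequence length enters through the norm of the target. For recall, that norm is $(T\sqrt{k!})^{1+o(1)}$ under the best encoding, and it determines the training time. Two questions remain open. For fixed $d$ and the sign dataset, we only locate the power of $T$ in the logarithm of the norm between $1/(d+1)$ and $1/d$. We also do not determine how quickly gradient descent finds a large-weight solution outside the kernel regime.

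# Supplementary Material

## A PROOFS

### A.1 Useful facts

**Fact 1 (Factorization).** Let $b(x)=(1,\ u\cdot x,\ x,\ (u\cdot x)x)$. For a probability measure $\mu$ on $\mathbb B$, write

$$S(\mu)=(S_0,S_1,S_2,S_3)=\int e^{w\cdot x}b(x)\,d\mu .$$

If $\mu$ is the empirical measure of $X$, then differentiation gives $\Phi(X)=H(S(\mu))$, where

$$
H(S)=\Big(\sigma(\xi),\ \sigma'(\xi)\frac{S_2}{S_0},\ \sigma'(\xi)\frac{S_3-\xi S_2}{S_0}\Big),\qquad \xi=\frac{S_1}{S_0}.
$$

For a probability measure $\bar\mu$ on $\mathbb B$, set $\Xi=\int(1+|u\cdot x|)e^{|w\cdot x|}d\bar\mu$. Then $\|\Xi\|_p\le C_p$, and every probability measure $\mu\le2\bar\mu$ satisfies

$$\|D^jH(S(\mu))\|_{\rm op}\le C_j\Xi^{C_j}.$$

*Proof.* The variables $u\cdot x$ and $w\cdot x$ are Gaussian with variance at most one, which gives the moment bound. We have $|S|\le4\Xi$, and Jensen's inequality gives $1/S_0\le\int e^{-w\cdot x}d\mu\le2\Xi$. Finally, $H$ is affine in $(S_2,S_3)$ with scalar coefficients depending on $(S_0,S_1)$. Its derivatives are therefore bounded by polynomials in $|S|$ and $1/S_0$ that do not depend on $d$. ∎

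**Fact 2 (Taylor tail).** Let $r_n(y)=e^y-\sum_{i<n}y^i/i!$. If $|x|\le J$, then $\|r_n(w\cdot x)\|_8\le C_J^{n+1}/\sqrt{n!}$.

*Proof.* Use $|r_n(y)|\le|y|^ne^{|y|}/n!$ and Hölder's inequality. For $n\ge1$, we have $\|(w\cdot x)^n\|_{16}\le(4J\sqrt n)^n$ and $n^n\le e^nn!$. ∎

**Fact 3 (Hermite transform).** For a polynomial $P=\sum_\beta P_\beta x^\beta$ of degree at most $n$, let $\mathcal HP=\sum_\beta P_\beta\,\mathrm{He}_\beta$ and $\|P\|_*^2=\sum_\beta\beta!\,P_\beta^2$. For $p\ge2$,

$$
\mathbb E[\mathcal HP(w)\,e^{w\cdot x}]=e^{|x|^2/2}P(x),\qquad \|\mathcal HP\|_p\le p^{n/2}\|P\|_* .
$$

The identity follows from the Hermite generating function. The inequality follows from orthogonality and Gaussian hypercontractivity (Janson, 1997, Chapter 5).

### A.2 Proof of Lemma 1

Let $\mu,\mu'$ be the two empirical measures. Apply Fact 1 with $\bar\mu=(\mu+\mu')/2$ along the segment between them. By Hölder's inequality,

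$$\|\Phi(X)-\Phi(X')\|_2\le C\|S(\mu)-S(\mu')\|_4 .$$

Split $e^{w\cdot x}$ into its terms of degree at most $n-2$ and the remainder $r_{n-1}$. By Fact 2, the remainder contributes at most $C^n/\sqrt{n!}$.

Since $b$ has degree two, the other terms are contractions of moment differences of order at most $n$. Their sum has norm at most $2(1+|u|)e^{|w|}e^{-d}/n!$. The inequality $|w|\le4+|w|^2/16$ gives $\|e^{|w|}\|_4\le e^42^{d/8}$, so this sum has $L^4$ norm at most $C/n!$. ∎

### A.3 Proof of Lemma 2

Two $n$-close samples with labels $+1$ and $-1$ form a $\lambda_n$-hard dataset: take $\psi=z_\ell$ and apply Lemma 1.

**(a)** Take any set $I$ of $N$ positions and put $z_t=0$ outside $I$. The token averages of the $N-1$ nonconstant monomials of degree at most $n$ define a continuous map from the boundary of $[-1,1]^I$ to $\mathbb R^{N-1}$.

By the Borsuk–Ulam theorem, this map takes equal values at some pair $z,-z$. Since $z$ lies on the boundary, $|z_\ell|=1$ for some $\ell\in I$. Hence every set of $N$ positions contains one with a hard pair.

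**(b)** Divide the range $[-1,1]$ of each monomial average into intervals of length at most $d^{-n/2}e^{-d}/n!$. This partitions $\{\pm1\}^T$ into at most $e^Q$ cells, and inputs in the same cell are $n$-close.

For a cell $A$, put $m_A=\widehat{\mathbb E}[z\mid A]$. Jensen's inequality gives

$$
e^{|m_A|^2}\le\widehat{\mathbb E}[e^{m_A\cdot z}\mid A]\le e^{|m_A|^2/2}/\mathbb P(A).
$$

Consequently,

$$\sum_A\mathbb P(A)|m_A|^2\le2\sum_A\mathbb P(A)\log\frac1{\mathbb P(A)}\le2Q.$$

Let $\psi_\ell=z_\ell-m_{A,\ell}$ on $A$. Then

$$\widehat{\mathbb E}\psi_\ell^2=\widehat{\mathbb E}[\psi_\ell z_\ell]=1-\sum_A\mathbb P(A)m_{A,\ell}^2,$$

which is at least $0.9$ at all but at most $20Q$ positions. Since $\psi_\ell$ has mean zero on each cell, we may subtract from $\Phi$ its value at a representative of the cell. Lemma 1 then gives $\|\widehat{\mathbb E}[\psi_\ell\Phi]\|_2\le\lambda_n$.

**(c)** By pigeonhole, two distinct sign vectors that agree outside the first $\lfloor T/2\rfloor$ positions share a cell. Consider the window from their first disagreement to their last. Translate it to start at $\ell$ if $\ell\le T/2$, and to end at $\ell$ otherwise. Fill all other positions with $+1$.

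Translation multiplies each difference of moment tensors by an orthogonal map. The new inputs are therefore $n$-close, and they disagree at $\ell$. ∎

### A.4 Proof of Lemma 3

Write $x_t^\pm=x_t(\pm1)$. For $z\in[-1,1]^T$, let $\mu_z$ place mass $(1\pm z_t)/(2T)$ at $x_t^\pm$. For sign vectors, this is the empirical measure of $X(z)$. We have $\mu_z\le2\mu_0$, so Fact 1 applies with $\bar\mu=\mu_0$. Also,

$$
S(\mu_z)=S(\mu_0)+\frac1T\sum_tz_t\Delta_t,\qquad \Delta_t=\tfrac12\big(e^{w\cdot x_t^+}b(x_t^+)-e^{w\cdot x_t^-}b(x_t^-)\big).
$$

**Cumulant expansion.** Write $\tanh y=\sum_{j\ge1}\kappa_jy^j$. For a random sign $\xi$ and a vector-valued $F\in C^J[-1,1]$,

$$
\Big|\mathbb E[\xi F(\xi)]-\sum_{j=1}^{J-1}\kappa_j\mathbb EF^{(j)}(\xi)\Big|\le C_J\sup|F^{(J)}| .
$$

Indeed, comparing coefficients in $\sinh y=\tanh y\cosh y$ shows that the left side vanishes on polynomials of degree below $J$. The general case follows by subtracting a Taylor polynomial.

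Applying this inequality in the variable $z_t$ gives

$$
\widehat{\mathbb E}[z_t\Phi]=\sum_{j=1}^{J-1}\kappa_jT^{-j}B_j[\Delta_t,\dots,\Delta_t]+E_t,\qquad \|E_t\|_2\le C_JT^{-J}.
$$

Here $B_j=\widehat{\mathbb E}\,D^jH(S(\mu_z))$ does not depend on $t$, and its operator norm is at most $C_j\Xi^{C_j}$.

**Polynomial approximation.** Expand $B_j[\Delta_t,\dots,\Delta_t]$ into terms

$$e^{w\cdot(y_1+\dots+y_j)}B_j[b(y_1),\dots,b(y_j)],\qquad y_i\in\{x_t^+,x_t^-\}.$$

In each exponential, keep the terms of degree below $n'=\max(n-2J,0)$. Since $n!/n'!\le C_J^{n+1}$, Fact 2 and Hölder's inequality give

$$
\widehat{\mathbb E}[z_t\Phi]=P_\theta(x_t^+,x_t^-)+E_t',\qquad \|E_t'\|_2\le\lambda/\log T .
$$

The vector-valued polynomial $P_\theta$ has degree at most $n$ in $2d$ variables and is the same for all $t$.

**The test function.** Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $\{(P(x_t^+,x_t^-))_t:\deg P\le n\}$. Put $\psi_\ell=((I-\Pi)z)_\ell$. Then

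$$\widehat{\mathbb E}\psi_\ell^2=\widehat{\mathbb E}[\psi_\ell z_\ell]=1-\Pi_{\ell\ell}.$$

Since $\operatorname{tr}\Pi\le\binom{2d+n}n$, this is at least $0.9$ at all but at most $10\binom{2d+n}n$ positions.

The matrix $I-\Pi$ annihilates the polynomial part, so

$$\sum_\ell\|\widehat{\mathbb E}[\psi_\ell\Phi]\|_2^2\le\sum_t\|E_t'\|_2^2\le T\lambda^2/\log^2T.$$

At most $T/\log^2T$ terms on the left exceed $\lambda^2$. ∎

### A.5 Proof of Lemma 4

Since $|\nabla_uh|\le1$, replacing $g$ by $g_M=g\,\mathbf 1\{|g|\le M\}$ changes the function by at most $A^p/M^{p-1}=\varepsilon/2$.

**Analyticity.** Suppose $|u^\circ|\le4\sqrt d$, and shift the frozen coordinates by $\zeta\in\mathbb C^r$ with $|\zeta|\le\varrho:=1/(C\sqrt d)$. Each softmax weight is multiplied by $1+O(\varrho)$. Hence $a$ moves by $O(\varrho)$, and $u\cdot a$ moves by at most $1<\pi/2$.

It follows that $\nabla_uh$ is holomorphic in $\zeta$ and bounded by $C$. By Cauchy's estimate, its Taylor polynomial of degree $J-1$ has error at most $C2^{-J}$ on $|\zeta|\le\varrho/2$.

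**A reproducing kernel.** With $P_j$ the Legendre polynomials, put $\kappa(y)=\sum_{j<J}(j+\frac12)P_j(0)P_j(y)$ on $[-1,1]$, and $\kappa=0$ elsewhere. Then $|\kappa|\le J^2/2$, and $\int\kappa P=P(0)$ whenever $\deg P<J$.

Set $\varrho'=\varrho/(2\sqrt r)$ and $K(\zeta)=\prod_i\kappa(\zeta_i/\varrho')/\varrho'$. Define

$$v_u(\theta)=g_M(\theta^\circ)K(\zeta)/\gamma,\qquad v_c=0,\qquad v_w=0.$$

Here $\zeta$ is the offset of the $r$ chosen coordinates of $\theta$ from their frozen values, and $\gamma$ is the Gaussian density of these coordinates.

The additional error is at most $CMJ^{2r}2^{-J}$. This is at most $\varepsilon/2$ for $J=\lceil C(r^2+\log(M/\varepsilon))\rceil$. On the support of $K$ we have $\gamma\ge C^{-r}$, so $|v_u|\le M(CJ^2/\varrho')^r$. The claim follows because $r\le2d$. ∎

### A.6 Proof of Lemma 5

Choose distinct $\beta^1,\dots,\beta^T\in\mathbb N_0^{d-1}$, each with coordinate sum $n$. Put

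$$p_t=\Big(\sqrt{\beta_i^t/(2n)}\Big)_i,\qquad x_t(z)=(z/\sqrt2,\ p_t).$$

Then $|p_t|^2=1/2$, so the tokens lie in $\mathbb B$. For $\beta=\beta^\ell$, define

$$
L(y)=\prod_i\prod_{0\le j<\beta_i}\frac{\sqrt{2n}\,y_i-\sqrt j}{\sqrt{\beta_i}-\sqrt j}.
$$

If $t\ne\ell$, then $\beta^t_i<\beta_i$ for some $i$. Hence $L(p_t)=\mathbf 1\{t=\ell\}$.

For $\beta_i\ge1$, the numerator in the variable $y_i$ has $\|\cdot\|_*$ norm at most $(2n)^{\beta_i/2}2^{\beta_i}\sqrt{\beta_i!}$. Its denominator is at least $\beta_i!/(2\sqrt{\beta_i})^{\beta_i}$. The norm is multiplicative over distinct variables, so

$$\|L\|_*\le(32en)^{n/2}\le16^n\sqrt{n!}.$$

Freeze $u_1=w_1=0$ and write $u',w'$ for the other coordinates. The last $d-1$ coordinates of $a$ then form a vector $\bar p(w')\in\mathbb B$ that does not depend on $z$. With $\mathcal E=\{|u'|\le4\sqrt d\}$, set

$$
g=\sqrt2e^{-1/4}\,\mathcal HL(w')\Big(\sum_te^{w'\cdot p_t}\Big)\cosh^2(u'\cdot\bar p(w'))\,\frac{\mathbf 1_{\mathcal E}}{\mathbb P(\mathcal E)}\,\mathbf e_1 .
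$$

The sum cancels the softmax denominator, and $\cosh^2$ cancels $\sigma'$. By Fact 3,

$$\mathbb E[g\cdot\nabla_uh]=\sum_tz_tL(p_t)=z_\ell .$$

Hölder's inequality and Fact 3 give $\|g\|_p\le C_p^nT\sqrt{n!}$. Apply Lemma 4 with $r=2$ and $p$ large in terms of $\vartheta$. ∎

### A.7 Proof of Lemma 6

From $T\le(k+1)^d$ and $d\le(\log T)^{2/3}$ we get $d\le\log^2(k+1)$ and $\log T\le\log^3(k+1)$. In particular, $R=k^{k/2+o(k)}$.

Fix $\vartheta\in(0,1/10)$ and $p\ge2$. Write $A\preceq B$ for $A\le k^{o(k)}B$. This notation absorbs factors $C^k$, $d^{Ck}$ and $T^C$, where $C$ may depend on $\vartheta$ and $p$. Put

$$s=k^{-\vartheta},\qquad \alpha=s^{2k},\qquad n=\lceil(1+\vartheta)k\rceil,\qquad J=\lceil1/\vartheta\rceil .$$

**The encoding.** Choose distinct $\beta^t\in\mathbb N_0^d$ with coordinate sums at most $k$. Let

$$
y_t=\frac{\mathbf e_1}4+\frac{\beta^t}{4k},\qquad p_{t,i}=\frac{\log(1+sy_{t,i})}s,\qquad x_t(z)=p_t+\alpha z\,\mathbf e_1 .
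$$

For large $T$, we have $|p_t|\le1/2$ and $p_{t,1}\ge1/5$, and the tokens lie in $\mathbb B$. Write

$$Z_z(w)=\frac1T\sum_te^{w\cdot x_t(z_t)},\qquad Z=Z_0,\qquad a_z=\nabla\log Z_z=a(X(z);\cdot).$$

All estimates below are uniform in $z$ and $\ell$.

**A decoder with large weights.** Let $\beta=\beta^\ell$ and $\xi=4k(y-\mathbf e_1/4)$. Set $\beta_0=k-\sum_{i\ge1}\beta_i$ and $\xi_0=k-\sum_{i\ge1}\xi_i$. The polynomial

$$L(y)=\prod_{i=0}^d\binom{\xi_i}{\beta_i}$$

satisfies $L(y_t)=\mathbf 1\{t=\ell\}$. It is a product of $k$ affine factors, each with absolute coefficient sum at most $6dk$, divided by $\prod_i\beta_i!\ge k!/(d+1)^k$. Its absolute coefficient sum is therefore $\preceq1$.

Substitute $y_i=(e^{sx_i}-1)/s$ and multiply by $e^{s(x_1-p_{\ell,1})}$. This gives a finite exponential sum with

$$
\sum_\omega b_\omega e^{\omega\cdot p_t}=\mathbf 1\{t=\ell\},\qquad \sum_\omega|b_\omega|\preceq s^{-k},\qquad \omega_1\ge s,\qquad|\omega|\le s(k+1).
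$$

On this ball, $Z(\omega)^{\pm1}\preceq1$. The second derivative of $\log Z_z(\omega)$ in $\alpha$ is a variance bounded by $\omega_1^2$, so

$$
\log Z_z(\omega)-\log Z(\omega)=\frac{\alpha\omega_1}{TZ(\omega)}\sum_tz_te^{\omega\cdot p_t}+O(\alpha^2\omega_1^2).
$$

Define

$$D(z)=\frac T\alpha\sum_\omega\frac{b_\omega Z(\omega)}{\omega_1}\log Z_z(\omega).$$

Then $|D(z)-D(0)-z_\ell|\preceq s^k$. Since $\log Z_z(\omega)=\int_0^1\omega\cdot a_z(r\omega)\,dr$, we can write

$$D(z)=\int a_z(\omega)\cdot d\Lambda(\omega).$$

The vector measure $\Lambda$ does not depend on $z$, is supported on $|\omega|\le s(k+1)$, and has total variation $\preceq s^{-3k}$.

**Simulation with Gaussian weights.** Let $P_\omega$ be the degree-$n$ Taylor polynomial of $x\mapsto e^{\omega\cdot x-x\cdot x/2}$. This function is bounded by $e^{3k}$ on the complex polydisc of radius $1/(s\sqrt d)$. Its coefficients of degree $j$ thus have absolute sum at most $e^{3k}(sd^{3/2})^j$.

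Since $sd^{3/2}\to0$, we get $\|P_\omega\|_*\preceq\sqrt{n!}$. Summing over $j>n$ shows that

$$E_\omega(x):=e^{|x|^2/2}P_\omega(x)-e^{\omega\cdot x}$$

and its gradient are $\preceq s^n$ on $|x|\le J$.

Next we clear the denominator. Put $\chi=1-Z_z/Z$, so that $|\chi(w)|\le e^{\alpha|w_1|}-1$. Define

$$
F_z:=Z^J(1-\chi^J)\,a_z=\nabla Z_z\sum_{j=0}^{J-1}(Z-Z_z)^jZ^{J-1-j}.
$$

Expanding the right side gives $F_z(w)=\sum_i\kappa_iV_i(z)e^{w\cdot Y_i(z)}$. The coefficients $\kappa_i$ do not depend on $z$ and satisfy $\sum_i|\kappa_i|\le2^J$. Each $V_i(z)$ is a token, and each $Y_i(z)$ is a sum of $J$ tokens from $X(z)$ or $X(0)$.

By Fact 3,

$$
\mathbb E[\mathcal HP_\omega(w)F_z(w)]=F_z(\omega)+\Gamma_z(\omega),\qquad \Gamma_z(\omega)=\sum_i\kappa_iV_i(z)E_\omega(Y_i(z)).
$$

Each token moves by at most $\alpha$ between $X(0)$ and $X(z)$. Hence $|\Gamma_0|\preceq s^n$ and $|\Gamma_z-\Gamma_0|\preceq\alpha s^n$.

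Now set

$$
g(w)=Z(w)^J\int\mathcal HP_\omega(w)\,Z(\omega)^{-J}d\Lambda(\omega),\qquad f_1(z)=\mathbb E[g\cdot a_z].
$$

Fact 3 and Hölder's inequality give

$$\|g\|_p\preceq s^{-3k}\sqrt{n!}\preceq k^{(1/2+4\vartheta)k}.$$

The definitions give the exact identity

$$
f_1(z)=D(z)+\int Z^{-J}\Gamma_z\cdot d\Lambda-\int\chi^Ja_z\cdot d\Lambda+\mathbb E[\chi^Jg\cdot a_z].
$$

The last two terms are $\preceq\alpha^J(s^{-3k}+\|g\|_2)$, and so tend to zero because $\alpha^J\le k^{-2k}$. The second term differs from its value at $z=0$ by $\preceq s^{-3k}\alpha s^n\le k^{-\vartheta^2k}$. Therefore

$$f_1(z)-f_1(0)=z_\ell+o(1),\qquad |f_1(0)|\preceq s^{-3k}.$$

**Removing the offset.** Let $\bar x(z)$ be the first coordinate of the token mean. Then $\bar x(0)\in[1/5,1/2]$ and $|\bar x(z)-\bar x(0)|\le\alpha$.

Let $x_*\in(0,0.8)$ solve $2x_*\tanh x_*=1$, and put $u_1=x_*/\bar x(0)\le4$. At $\theta=(u_1\mathbf e_1,0)$,

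$$\partial_{u_1}h=\bar x\operatorname{sech}^2(u_1\bar x),$$

which is stationary in $\bar x$ at $\bar x(0)$. Dividing by its value there gives a function $f_2(z)=1+O(\alpha^2)$. Since $|f_1(0)|\alpha^2\preceq s^k$,

$$f_1(z)-f_1(0)f_2(z)=z_\ell+o(1).$$

Apply Lemma 4 with accuracy $\varepsilon/3$ to both terms. For $f_1$, freeze $u=0$, where $\nabla_uh=a$. For $f_1(0)f_2$, freeze all coordinates. Adding the two transportation mappings gives

$$\nu_\varepsilon(T,d)\preceq k^{(1/2+4\vartheta)kp/(p-1)}.$$

Let $\vartheta\to0$ and $p\to\infty$. ∎

### A.8 Proof of Theorem 1

We use two elementary estimates. First, $C^k=R^{o(1)}$, because $\log R\ge\max(\log T,\frac12\log k!)$. Second, $(1+\frac{k-1}d)^d\le\binom{d+k-1}d<T$ gives $k\le dT^{1/d}$. Hence

$$\log k=o(d)\quad\text{when }d\ge(\log T)^{2/3}. \tag{2}$$

**Lower bounds.** Fix $\vartheta\in(0,1/10)$ and let $n=\max(0,\lfloor(1-\vartheta)k\rfloor-1)$. Then $k!/n!\le k^{\vartheta k+2}\le C^k(k!)^\vartheta$. The ratio $\binom{d+j}j/\binom{d+j-1}{j-1}$ equals $1+d/j$, so for $n\ge1$,

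$$\binom{d+n}n\le T(1+d/k)^{-\vartheta k}. \tag{3}$$

*Case 1: $k!\le T^{1/\vartheta}$.* Here $k=o(\log T)$. Combining (3) with $T\le e^k(1+d/k)^k$ gives

$$\binom{2d+n}n\le2^n\binom{d+n}n\le(2e)^kT^{1-\vartheta}=o(T).$$

This also holds for $n=0$. By Lemma 3 with $J=\lceil1+1/\vartheta\rceil$, the sign dataset is $R^{-1+\vartheta+o(1)}$-hard at all but $o(T)$ positions.

*Case 2: $k!>T^{1/\vartheta}$.* Here $k\to\infty$ and $T\le R^{2\vartheta}$, so $\lambda_n\le R^{-1+3\vartheta+o(1)}$. By (3) and Lemma 2(a), some position has a $\lambda_n$-hard pair.

Suppose in addition that $d\ge(\log T)^{2/3}$. From $(d/k)^{k-1}<T\le k!\le k^{k-1}$ we get $d\le k^2$. Since $(1+d/k)^k\ge2^{\min(d,k)}$, (2) and (3) give

$$Q\le Ck^2\,T\,2^{-\vartheta\min(d,k)}=o(T).$$

Lemma 2(b) then shows that the sign dataset is $\lambda_n$-hard at all but $o(T)$ positions.

Letting $\vartheta\to0$ proves (a) and (b). By (1), $\nu_\varepsilon\ge R^{1-o(1)}$.

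For (c), take $n=\lfloor(T/\log^2T)^{1/(d+1)}\rfloor$. Then $Q\le C_dT/\log T$ and $\log(1/\lambda_n)\ge T^{1/(d+1)}/C_d$. Apply Lemma 2(b) and (c).

**Upper bound.** Lemma 6 covers $d\le(\log T)^{2/3}$.

Next let $(\log T)^{2/3}\le d\le d_0:=\lceil e^{\sqrt{\log T}}\rceil$. Then $k\ge\log T/\log(d+1)\to\infty$. For $n=k+j$ with $0\le j\le k$,

$$
\binom{d-2+n}n=\binom{d+n}n\frac{d(d-1)}{(d+n)(d+n-1)}\ge T\,\frac{(1+\frac d{2k})^j}{2(1+\frac{2k}d)^2}.
$$

The right side is at least $T$ for $j=8$ if $k\le d$, and for $j=\lceil(3k/d)\log(18k^2)\rceil$ if $k>d$. In both cases $j=o(k)$, using (2) in the second. Lemma 5 now gives $\nu_\varepsilon\le R^{1+o(1)}$.

Finally, let $d>d_0$. Pad the encoding in dimension $d_0$ with zeros. Since $k(T,d_0)=O(\sqrt{\log T})$, its cost is $T^{1+o(1)}\le R^{1+o(1)}$. ∎

### A.9 Proof of Theorem 2

We work on the event (A).

**Taylor error.** For $\varphi,\varphi'\in\Omega_\rho$, let $h_i,h_i'$ be the two values of head $i$, and let $\Delta_i$ be the change in $(u_i,W_i)$. Then

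$$
f(\varphi')-f(\varphi)-\langle\nabla f(\varphi),\varphi'-\varphi\rangle=\frac1{\sqrt m}\sum_i\Big[(c_i'-c_i)\nabla h_i\cdot\Delta_i+c_i'(h_i'-h_i-\nabla h_i\cdot\Delta_i)\Big].
$$

In absolute value, this is at most $B_{\rm lin}$ when $\varphi'=\varphi^{(0)}$. It is at most $4B_{\rm lin}$ for every $\varphi'$ when $\rho_c\le\sqrt m$.

**Lyapunov drift.** Suppose a comparator $\varphi'\in\Omega_\rho$ satisfies

$$|f(\varphi)+\langle\nabla f(\varphi),\varphi'-\varphi\rangle-z_\ell|\le E$$

for all samples and all $\varphi\in\Omega_\rho$. Let $V_s=|\varphi^{(s)}-\varphi'|^2$, and let $\mathcal L_s$ be the loss on the batch at step $s$. Projection is nonexpansive and $\eta G^2\le1/2$, so

$$
V_{s+1}-V_s\le-4\eta\mathcal L_s+4\eta E\sqrt{\mathcal L_s}+4\eta^2G^2\mathcal L_s\le-\eta\mathcal L_s+4\eta E^2. \tag{4}
$$

**(a)** Let $\psi$ be the test function from Definition 1. The quantity $|\widehat{\mathbb E}[\psi\nabla_\varphi f(X;\varphi^{(0)})]|^2$ is the average of $|\widehat{\mathbb E}[\psi\Phi]|^2$ over the heads. Its expectation is at most $\lambda^2$, so it is at most $\lambda^2/\delta$ with probability at least $1-\delta$.

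If $\varphi\in\Omega_\rho$ has loss at most $1/4$, then $\widehat{\mathbb E}[\psi f_{\rm lin}]\ge0.4-B_{\rm lin}\ge1/5$. Consequently,

$$|\rho|\ge|\varphi-\varphi^{(0)}|\ge\frac{\sqrt\delta}{5\lambda}.$$

Now apply (4) with $\varphi'=\varphi^{(0)}$ and $E=1+B_{\rm lin}\le6/5$. For every sequence of batches, $|\varphi^{(s)}-\varphi^{(0)}|^2\le6\eta\tau$ for all $s\le\tau$. By convexity, the same holds for averages of iterates. Comparing the two bounds gives $\eta\tau\ge\delta/(150\lambda^2)$. The last claim follows from Theorem 1(a).

**(b)** Put $\nu=\max(R,2\nu_\varepsilon)=R^{1+o(1)}$. Choose an encoding for which every position has an $\varepsilon$-accurate $\tilde f\in\mathcal F_{(\nu,\nu,\nu)}$. Set

$$\rho=(\nu,\nu,\nu),\qquad m=2\lceil d^2\nu^4\log^4\nu\rceil,\qquad \tau=\lceil\nu^4\log\nu\rceil .$$

Since $d\le T\le\nu$, both $L_2$ and $G^2$ are $O(d+\log\nu)$. Hence $B_{\rm lin}$, $B_{\rm app}$ and $\eta G^2$ all tend to zero.

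On the event (B), apply (4) with $\varphi'=\tilde\varphi$ and $E=\varepsilon+B_{\rm app}+5B_{\rm lin}$. Summing over the steps and using $V_0\le3\nu^2$ gives

$$
\min_{s<\tau}\mathcal L_s\le\frac{3\nu^2}{\sqrt\tau}+4E^2=4\varepsilon^2+o(1). \qquad∎
$$
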